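# Anderson-Chebyshev Acceleration Diverges for Every Fixed Positive Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson-Chebyshev acceleration (Li and Li, 2020) is Anderson acceleration whose mixing parameters are the Chebyshev step sizes. On quadratic functions with condition number $\kappa$, it converges at the accelerated rate when its memory $m$ is zero, and also when its memory is unlimited. In this paper, we ask what happens for a fixed memory $m\ge1$, which is how the method is used. We show that it can diverge exponentially. For every $m\geq 1$, every sufficiently large $\kappa$ and every horizon $T\ge\sqrt\kappa$, we construct a strongly convex quadratic on which the gradient norm grows by a factor $\exp(T\kappa^{-1/6})$. This happens in exact arithmetic, from the usual initialization, and with valid spectral bounds. The proof rests on two properties of Anderson acceleration. Its least-squares step essentially at least doubles short steps on average, and its dynamics in dimension $m+1$ has a conserved quantity.

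## 1 Introduction

A basic test for a first-order method is the quadratic problem

$$\min_x f(x)=\tfrac12x^TAx-b^Tx,\qquad \mu I\preceq A\preceq LI. \tag{1}$$

Gradient descent with a fixed step needs $O(\kappa\ln\frac1\epsilon)$ iterations, where $\kappa=L/\mu$. There are two classical ways to improve it. One is to vary the step. The Chebyshev steps

$$\beta_t=\Big(\tfrac{L+\mu}2+\tfrac{L-\mu}2\cos\theta_t\Big)^{-1},\qquad \theta_t=\tfrac{(2t-1)\pi}{2T},\qquad t=1,\dots,T, \tag{2}$$

give the optimal rate $O(\sqrt\kappa\ln\frac1\epsilon)$ (Young, 1953). The other is to combine recent iterates by least squares (Anderson, 1965).

Li and Li (2020) proposed to use both, as in Algorithm 1. We normalize $L=1$, so that their initial unit step is the standard step $1/L$.

> **Algorithm 1: Anderson-Chebyshev Acceleration($m$)**
>
> **Input:** $x_0$, $T$, $\beta_0=1$ and the parameters (2).
>
> For $t=0,1,\dots,T$:
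> 1. Let $F_t=-\nabla f(x_t)$ and $m_t=\min\{m,t\}$.
> 2. Minimize $\|\sum_{j=t-m_t}^t\alpha_jF_j\|$ subject to $\sum_j\alpha_j=1$.
> 3. Let $x_{t+1}=\sum_j\alpha_j(x_j+\beta_tF_j)$.
>
> **Return** $x_T$ (or $x_{T+1}$).

Their Theorem 1 gives the optimal rate for $0\le m\le k$. Here $k$ is defined by requiring that the least-squares projections along the run barely amplify any eigencomponent, and only $k\ge0$ is guaranteed. Their experiments use $m=3$ and $m=5$.

It is natural to expect that the restriction is unnecessary. Each least-squares step can only reduce the current residual. Moreover, $m=0$ gives the Chebyshev method and $m=\infty$ essentially gives MINRES. We show that the expectation is false for every fixed $m\ge1$.

### 1.1 Our Contributions

1. We prove that Algorithm 1 diverges exponentially in the worst case, for every fixed $m\ge1$ and all large $\kappa$ (Theorem 1). No choice of horizon then guarantees even one digit of accuracy (Corollary 1).
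2. For slowly increasing short steps, we show that the weight on the newest iterate has geometric mean at least about $2$, and that the weights nearly alternate in sign (Theorem 2). This destroys the cancellation on which the Chebyshev steps rely.
3. We find a conserved quantity for Anderson acceleration in dimension $m+1$. We use it to show that the least-squares step cannot remove $m+1$ high frequencies once they have emerged together (Theorem 3).

### 1.2 Related Work

Toth and Kelley (2015) showed that Anderson acceleration keeps the contraction factor of an affine contraction. Garner, Lerman and Zhang (2023) improved the factor for symmetric maps, and Lerman and Zhang (2026) characterized when a strict improvement occurs. We use the residual formulation of these papers. Their results concern one fixed contraction, whereas about half of the maps $I-\beta_tA$ in Algorithm 1 may be expansive.

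For a fixed map, De Sterck, He and Krzysik (2024) showed that the residual acquires a factor of the iteration matrix every $m+1$ steps. This is the closest precedent for the growth in Theorem 3, but it does not apply to varying steps. For unlimited memory, see Walker and Ni (2011) and Potra and Engler (2013).

Mai and Johansson (2020) gave a strongly convex function on which memory one cycles. Quartz, Liu and De Sterck (2026) obtained exponential divergence for $m\ge2$. Both constructions use a nonlinear gradient, while our objectives are quadratic.

Chebyshev steps are also known to amplify rounding errors and noise unless they are reordered (Lebedev and Finogenov, 1971; Agarwal, Goel and Zhang, 2021). The divergence here occurs without any errors. Our remaining tools are classical: Gauss quadrature, Doeblin's contraction argument, the two-constants theorem and Brouwer's theorem.

## 2 The Quadratic Case

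**Theorem 1.** *For every $m\ge1$ there is $\kappa_0(m)$ with the following property. For all $\kappa\ge\kappa_0(m)$ and $T\ge\sqrt\kappa$, there are a problem (1) in dimension $T+m+2$ and a point $x_0$ for which Algorithm 1 has unique weights and*

$$\|F_1\|\le\|F_0\|=1,\qquad \min\{\|F_T\|,\|F_{T+1}\|\}\ge\exp(T\kappa^{-1/6}).$$

**Remark:**

1. The theorem shows that the condition $m\le k$ of Li and Li cannot be dropped for any fixed positive memory.
2. The order of the steps matters. Suppose the numbers (2) are rearranged so that $\beta_t\le2/(L+\mu)$ for all odd $t$. Then the minimum in Line 2 contracts by $1-1/\kappa$ from each odd time to the next.
3. This is a worst-case result. The instance depends on $T$, and the proof gives a very large $\kappa_0(m)$. We make no claim about typical instances.

**Corollary 1.** *For all sufficiently large $\kappa$ (depending on $m\geq1$) and every $T\ge1$, some instance of (1) has $\min\{\|F_T\|,\|F_{T+1}\|\}\ge\|F_0\|/10$.*

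*Proof.* Only $T<\sqrt\kappa$ remains, and there the classical Krylov lower bound applies. Take as eigenvalues the extreme points of the Chebyshev polynomial of degree $T+1$ on $[\mu,1]$, with Lagrange basis $l_k$. Make the squared entries of $F_0$ proportional to $|l_k(0)|$. Every polynomial $p$ of degree at most $T+1$ with $p(0)=1$ then satisfies

$$\frac{\|p(A)F_0\|}{\|F_0\|}\ge\frac1{\sum_k|l_k(0)|}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{T+1}\ge\frac1{10}.\qquad\square$$

Before proving Theorem 1, we record some identities and define the hard instances.

**Residuals.** We call $F_{t-m_t},\dots,F_t$ *window $t$*. Let $r_t$ be the point of least norm in its affine hull. Define

$$E_t=\|r_t\|^2,\qquad z_t=\beta_tAr_t,\qquad \nu_t=\langle r_t,z_t\rangle,\qquad p_t=F_t-r_t,$$

$$G_t=2\nu_t+\|p_{t+1}\|^2,\qquad g_t=G_t/\nu_t\ge2,\qquad P_{j,t}=g_j\cdots g_t.$$

Then $F_{t+1}=r_t-z_t$. For every $F_j$ in window $t$,

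$$\langle r_t,F_j\rangle=E_t,\qquad \langle r_t,F_{t+1}\rangle=E_t-\nu_t,\qquad E_t-E_{t+1}=G_t-\|z_t\|^2. \tag{3}$$

If $r_t\ne0$, then $F_{t+1}$ lies outside the hull of window $t$. So, until termination, the weights are unique and depend continuously on $F_0$.

Let $\alpha_{t,j}$ be the weight of $F_{j+1}$ in $r_{t+1}$, and let $a_t=\alpha_{t,t}$. We have $r_t=\psi_t(A)F_0$, where $\deg\psi_t\le t$, $\psi_t(0)=1$ and

$$\psi_{t+1}(\lambda)=\sum_{j=t-m}^t\alpha_{t,j}(1-\beta_j\lambda)\psi_j(\lambda)\qquad(t\ge m). \tag{4}$$

**Parameters.** Constants $c,C>0$ depend only on $m$. The notation $o(\cdot)$ refers to $\kappa\to\infty$, uniformly in $T\ge\sqrt\kappa$. Set

$$K=\kappa^{1/3},\quad \delta=K^{-1/4},\quad \ell=\frac{\delta^2}{4K},\quad \tau=(\ln\kappa)^{-2},\quad \eta=\tau^{4m^2+4},$$

$$t_1=\lceil4\sqrt\eta\,T\rceil,\qquad t_2=\lceil\tau T\rceil,\qquad t_3=\max\{t:\beta_t\le K\}.$$

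From $1/\beta_t=\mu+(1-\mu)\cos^2(\theta_t/2)$ we get

$$1-\frac1{\beta_t}\ge\frac{t^2}{2T^2}\ \ (t\ge2),\qquad 1\le\frac{\beta_{t+1}}{\beta_t}\le1+\frac CK\ \ (\beta_t\le2K),\qquad \frac T{2\sqrt K}\le T-t_3\le\frac{CT}{\sqrt K}. \tag{5}$$

Also $\beta_j-1=(1-\mu\beta_j)\tan^2(\theta_j/2)$, and $\sum_{j=1}^T\ln\tan(\theta_j/2)=0$ by symmetry. The terms with $j<t_2$ are negative, and those with $j\ge t_3$ sum to $o(T)$. Hence the average of $\ln(\beta_j-1)$ over $t_2\le j<t_3$ is at least $-o(1)$. Since $\beta_j$ increases,

$$\prod_{j=t}^{t_3-1}(\beta_j-1)\ge0.99^{\,t_3-t}\qquad(t_2\le t<t_3). \tag{6}$$

**Instances.** Let $\mathcal C_j$ be the Chebyshev polynomial of degree $j$ transplanted to $[\mu,\ell]$. Let $\zeta_1,\dots,\zeta_{T+1}$ be the roots of $\mathcal C_{T+1}$, and put

$$\mathcal K(x,y)=1+2\sum_{j=1}^{2t_2}\mathcal C_j(x)\mathcal C_j(y).$$

Given $\lambda_0,\dots,\lambda_m\in[1-\eta,1]$ and $s\in[0,2^{-T}]^{m+1}$, define

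$$A=\operatorname{diag}(\zeta_1,\dots,\zeta_{T+1})\oplus H,\qquad H=\operatorname{diag}(\lambda_0,\dots,\lambda_m).$$

Take $x_0=0$ and $b=F_0$ with nonnegative entries. Their squares are $(1-\sum_is_i\mathcal K(\zeta_k,\lambda_i))/(T+1)$ in the first block and $s_i$ in the second. We call these the *low* and *high* blocks, and write $x=(x^{\rm lo},x^{\rm hi})$.

**Lemma 1.** *These instances are well defined and $\|F_0\|=1$. The moments $\langle F_0,A^jF_0\rangle$ with $j\le2t_2$ do not depend on $\lambda_i$ or $s$. Moreover, $E_t\ge e^{-o(T/\sqrt K)}$ for $t\le T$.*

*Proof.* Since $|\mathcal K(\zeta_k,\lambda_i)|\le(C/\ell)^{2t_2}=e^{o(T)}$, each squared low entry is at least $1/(2T+2)$. The polynomials $1,\sqrt2\mathcal C_1,\dots,\sqrt2\mathcal C_T$ are orthonormal for the uniform distribution on the $\zeta_k$. Thus $\mathcal K$ reproduces polynomials of degree at most $2t_2$, which proves the claims about moments. Finally, $\psi_t(0)=1$ and Cauchy–Schwarz give

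$$E_t\ge\tfrac12\Big(1+2\sum_{j=1}^T\mathcal C_j(0)^2\Big)^{-1}\ge\frac{e^{-6T\sqrt{\mu/\ell}}}{4(T+1)},$$

and $\sqrt{\mu/\ell}=2K^{-3/4}$. $\square$

In particular, $\psi_0,\dots,\psi_{t_2}$ are the same for all these instances. So are $\nu_j$, $g_j$ and $\|z_j\|$ for $j<t_2$.

## 3 The Short-Step Phase

In this section, we show that the high block grows exponentially while it is too small for the least-squares step to suppress it.

**Definition 1.** Step $j$ is *short* if $r_j\ne0$, $\|z_j\|^2\le\delta^2\nu_j$ and, when $j\ge1$, $1\le\beta_j/\beta_{j-1}\le1+\delta$.

The next theorem holds for any $A\succ0$, any positive mixing parameters and any $\delta$ that is small enough in terms of $m$.

**Theorem 2.** *Suppose that steps $0,\dots,t$ are short.*

*(a) We have $a_t\ge1-\delta$ and $0.49\le a_t/g_t\le1.01$. If $t\ge1$, then $\nu_t\le G_{t-1}$ and $a_{t-1}a_t\ge3.99$.*

*(b) Let $t\ge m$, and let $y$ lie in the hull of window $t+1$ with $\|y-r_{t+1}\|^2\le G_t$. Then the weight of $F_{j+1}$ in $y$ has modulus at most $CP_{j,t}$.*

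*(c) If $t\ge m$, then $(-1)^{t-j}\alpha_{t,j}\ge-C\delta P_{j,t}$ for $t-m\le j\le t$.*

The proof is in Appendix A.1. By (c), the terms in (4) essentially share one sign once $\beta_j\lambda>1$. This leads to the following lemma, proved in Appendix A.2.

**Lemma 2.** *There are $\lambda_0,\dots,\lambda_m\in[1-\eta,1]$, at mutual distances at least $\eta/(2m+1)$, with the following property. For every $s$ such that all steps $t<t_3$ are short, $|\psi_{t_2}(\lambda_i)|\ge e^{-o(T)}$ and*

$$|\psi_{t+1}(\lambda_i)|\ge0.98\,a_t(\beta_t-1)\,|\psi_t(\lambda_i)|\qquad(t_2\le t<t_3). \tag{7}$$

Fix these eigenvalues. Without memory, $a_t=1$ and the factors $\beta_t-1$ nearly cancel. With memory, (6) and Theorem 2(a) give

$$|\psi_{t_3}(\lambda_i)|\ge c\,1.9^{\,t_3-t}|\psi_t(\lambda_i)|\qquad(t_2\le t\le t_3). \tag{8}$$

We now choose $s$ so that all high components emerge at time $t_3$. The run depends on $s$, so we use a fixed point.

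**Lemma 3.** *For some $s$, all steps $t<t_3$ are short and every entry of $r_{t_3}^{\rm hi}$ has square $G_{t_3-1}/K$.*

*Proof.* For the run with parameter $s$, let

$$M_i(s)=\max\Big\{\frac{K\psi_{t_3}(\lambda_i)^2}{G_{t_3-1}},\ \ 2^T,\ \ \max_{t_2\le t<t_3}\frac{2(m+1)K^2\psi_t(\lambda_i)^2}{\delta^2\nu_t}\Big\}.$$

This is continuous by Lemma 1. Brouwer's theorem gives $s\in[0,2^{-T}]^{m+1}$ with $s_i=1/M_i(s)$ for all $i$.

Steps $t<t_2$ are short because they are short for $s=0$. For $t_2\le t<t_3$,

$$\|z_t\|^2\le K\ell\,\nu_t+K^2\sum_is_i\psi_t(\lambda_i)^2\le\delta^2\nu_t,$$

so these steps are short too.

It remains to show that the first term of $M_i$ is the largest. By (3), $G_{t_3-1}\le2E_t\le\min\{2,2\kappa\nu_t\}$ for $t<t_3$. Hence (8) with $t=t_2$ shows that the first term exceeds $2^T$. Since $\delta^{-2}=\sqrt K$, it also exceeds the third term once we prove

$$K^2\psi_t(\lambda_i)^2/\nu_t\le C\,\psi_{t_3}(\lambda_i)^2/G_{t_3-1}.$$

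For $t\le t_3-10\ln\kappa$, this follows from (8). For later times $j$ we have $\beta_j\ge K/2$, so (7) gives

$$\psi_{j+1}(\lambda_i)^2/G_j\ge cK^2\psi_j(\lambda_i)^2/\nu_j.$$

Iterating with $\nu_{j+1}\le G_j$ completes the proof. $\square$

## 4 The Long-Step Phase

After time $t_3$, the least-squares step acts strongly on the high block. We show that it does not stop the growth.

**Theorem 3.** *For the instance of Lemma 3 and $1\le j\le T+1-t_3$,*

$$\|F_{t_3+j}\|^2\ge G_{t_3-1}\,K^{\lfloor(j-1)/(m+1)\rfloor}.$$

*Proof Sketch of Theorem 3.* The complete proof is in Appendices A.3 and A.4. The high parts of the next $m+1$ residuals form a well-conditioned basis of $\mathbb R^{m+1}$. Soon afterwards the low block becomes irrelevant, and the method behaves like Anderson acceleration for $H$ alone.

Let $h_t$ be the least-norm points of that process, and define

$$y_t=\frac{\|h_t-h_{t-1}\|}{\|h_t\|},\qquad R_t=\frac{\langle h_t,Hh_t\rangle}{\|h_t\|^2},\qquad I_t=\frac{\|h_{t+m+1}\|}{\beta_t\|h_t\|}\prod_{j=t}^{t+m+1}\frac{y_jy_{j+1}}{R_j}. \tag{9}$$

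For a constant step and no low block, $I_t$ is exactly conserved. In our setting it at most doubles. It also bounds the ratio between the oldest residual in a window and the least-squares minimum. That ratio therefore stays polylogarithmic in $\kappa$, while each step multiplies by at least $K/2$.

*Proof of Theorem 1.* Use the instance of Lemma 3. Clearly $\|F_1\|\le\|F_0\|=1$. Lemma 1 gives uniqueness of the weights and $G_{t_3-1}\ge\mu E_{t_3-1}\ge e^{-o(T/\sqrt K)}$. By Theorem 3 and (5),

$$\min\{\|F_T\|,\|F_{T+1}\|\}\ge\exp\big((c\ln K-o(1))\,T/\sqrt K\big)\ge\exp(T\kappa^{-1/6}).\qquad\square$$

## 5 Conclusion

In this paper, we showed that Chebyshev steps and Anderson acceleration with fixed positive memory can diverge when combined, even on quadratics. The least-squares step lengthens the short steps, which amplifies high frequencies while they are still small. When these frequencies become large, a window of $m+1$ residuals cannot remove them. Two questions remain open: the smallest $\kappa$ at which divergence occurs, and whether another ordering of the Chebyshev steps restores the optimal rate.

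## References

- N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.
- H. De Sterck, Y. He and O. A. Krzysik. Anderson acceleration as a Krylov method with application to asymptotic convergence analysis. arXiv:2109.14181; journal version 2024.
- C. Garner, G. Lerman and T. Zhang. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490, 2023.
- V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
- G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.
- Z. Li and J. Li. A fast Anderson-Chebyshev acceleration for nonlinear optimization. *AISTATS*, 2020. arXiv:1809.02341.
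- V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. *ICML*, 2020.
- F. A. Potra and H. Engler. A characterization of the behavior of the Anderson acceleration on linear problems. *Linear Algebra Appl.*, 2013.
- T. Quartz, J. Liu and H. De Sterck. On the global convergence of Anderson acceleration. arXiv:2612.02735, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- A. Toth and C. T. Kelley. Convergence analysis for Anderson acceleration. *SIAM J. Numer. Anal.*, 2015.
- H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 2011.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

## A Missing Proofs

### A.1 Proof of Theorem 2

**Part (a).** For $1\le j\le t+1$ we have $\|r_j-r_{j-1}\|=\|p_j+z_{j-1}\|\le2\sqrt{G_{j-1}}$. For $1\le j\le t$ and $q=\beta_j/\beta_{j-1}$,

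$$\nu_j-q\nu_{j-1}=\langle r_j-r_{j-1},\,z_j+qz_{j-1}\rangle.$$

Thus $|\nu_j-\nu_{j-1}|\le C\delta(G_{j-1}+\nu_j)$. Since $\nu_{j-1}\le G_{j-1}/2$, we obtain

$$\nu_j\le G_{j-1},\qquad |\nu_j-\nu_{j-1}|\le C\delta G_{j-1}. \tag{10}$$

Consequently $\nu_i\le\nu_jP_{j,i-1}$ and $G_i\le\nu_jP_{j,i}$ for $j\le i\le t$. For $j<i\le t+1$, it follows that

$$0\le E_j-E_i\le C\nu_jP_{j,i-1},\qquad \|r_j-r_i\|^2\le C\nu_jP_{j,i-1}. \tag{11}$$

By (3), $\langle r_t,r_{t+1}\rangle=E_t-a_t\nu_t$. Using $r_t=r_{t+1}+p_{t+1}+z_t$, we get

$$(a_t-1)\nu_t=\langle r_t,p_{t+1}\rangle=\|p_{t+1}\|^2+\langle z_t,p_{t+1}\rangle. \tag{12}$$

Put $\pi_t=\|p_{t+1}\|/\sqrt{\nu_t}$. Then $g_t=2+\pi_t^2$ and $|a_t-1-\pi_t^2|\le\delta\pi_t$. This gives the bounds on $a_t/g_t$, and also $a_t\ge(1-\delta)(1+\pi_t^2)$.

If $\max\{\pi_{t-1},\pi_t\}\ge2$, then $a_{t-1}a_t\ge3.99$. Otherwise, (10) gives $\nu_t=\nu_{t-1}(1+O(\delta))$. Since $m\ge1$, the vector $F_t-F_{t+1}=p_t+z_t$ is orthogonal to $r_{t+1}$. Therefore

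$$\nu_t=\langle p_{t+1}+z_t,\,p_t+z_t\rangle.$$

Hence $\pi_{t-1}\pi_t\ge1-C\delta$, and $a_{t-1}a_t\ge4(1-\delta)^2\pi_{t-1}\pi_t\ge3.99$.

**Part (b).** Write $y=\sum_{i=t-m}^t\alpha_iF_{i+1}$. For $t-m\le j<i\le t$, symmetry of $A$ gives

$$\langle r_j,F_{i+1}\rangle=\langle F_{j+1},r_i\rangle+(\beta_j-\beta_i)\langle r_j,Ar_i\rangle=E_i+O(\delta\sqrt{\nu_i\nu_j}).$$

Together with (3), this yields

$$\nu_j\alpha_j=E_j-\langle r_j,y\rangle-\sum_{i>j}\alpha_i\big(E_j-E_i+O(\delta\nu_jP_{j,i-1})\big). \tag{13}$$

Here $2(E_j-\langle r_j,y\rangle)=E_j-\|y\|^2+\|r_j-y\|^2$, and $\|y\|^2=E_{t+1}+\|y-r_{t+1}\|^2$. So (11) gives $E_j-\langle r_j,y\rangle=O(\nu_jP_{j,t})$. Downward induction on $j$ proves $|\alpha_j|\le CP_{j,t}$.

**Part (c).** Take $y=r_{t+1}$, for which

$$\langle r_j,y\rangle=E_{t+1}+\nu_j+\langle z_j,r_{t+1}-r_j\rangle.$$

Let $\Sigma_l=1-\sum_{l<i\le t}\alpha_i$, so $\Sigma_l=O(P_{l+1,t})$. Then (13) and (3) give

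$$\nu_j(\alpha_j+1)=\sum_{l=j}^tG_l\Sigma_l+O(\delta\nu_jP_{j,t}).$$

Subtract consecutive equations and use (10). With the convention $\alpha_{t+1}=-1$,

$$\alpha_j=\alpha_{j+1}+g_j\Sigma_j+O(\delta P_{j,t}).$$

Set $D_j=(-1)^{t-j+1}\Sigma_{j-1}$ for $j\le t+1$, and $D_{t+2}=0$. Then $D_{t+1}=1$, $D_{t-m}=0$, and

$$(-1)^{t-j}\alpha_j=D_j+D_{j+1},\qquad D_j=(g_j-2)D_{j+1}-D_{j+2}+O(\delta P_{j,t}).$$

Thus, for $t-m<j\le t$, the number $D_j/P_{j,t}$ is within $C\delta$ of a tridiagonal determinant. Its diagonal entries are $1-2/g_i$ for $j\le i\le t$, and its squared off-diagonal entries are $1/(g_ig_{i+1})$.

Compare this with the Gram matrix of the vectors $(r_i-r_{i+1})/\sqrt{G_i}$, $j\le i\le t$. Its diagonal entries are $1-2/g_i+O(\delta)$. For $i<l\le t$ we have

$$r_i-r_{i+1}=F_{i+1}-F_{i+2}+O(\delta\sqrt{G_i}).$$

By (3), $\langle F_{i+1}-F_{i+2},r_l-r_{l+1}\rangle$ equals $\nu_{i+1}$ if $l=i+1$, and is zero otherwise. By (10), $\nu_{i+1}^2/(G_iG_{i+1})=1/(g_ig_{i+1})+O(\delta)$. So the two determinants differ by $O(\delta)$. A Gram determinant is nonnegative, hence $D_j\ge-C\delta P_{j,t}$. This proves (c). $\square$

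### A.2 Proof of Lemma 2

Let $u_t=(-1)^t\psi_t/P_{0,t-1}$ and $v_j=\beta_j\lambda-1$. While the steps are short, (4) and Theorem 2 give

$$u_{t+1}=\sum_{j=t-m}^tw_{t,j}v_ju_j,\qquad -C\delta\le w_{t,j}\le C,\qquad w_{t,t}=a_t/g_t\ge0.49. \tag{14}$$

Call a real solution *regular at $t$* if $u_{t-m}>0$ and $u_{j+1}\ge\eta u_j/4$ for $t-m\le j<t$. If it is regular at $t$ and $v_{t-m}\ge\eta$, then

$$u_{t+1}\ge(w_{t,t}-C\delta\eta^{-m})v_tu_t\ge0.99\,w_{t,t}v_tu_t, \tag{15}$$

so it is regular at $t+1$.

For $\lambda\in[1-\eta,1]$ and $j\ge t_1-m$, (5) gives $v_j\ge j^2/(4T^2)\ge\eta$. For $j\ge t_2$ we also have $v_j\ge0.999(\beta_j-1)$. It therefore suffices to find separated points $\lambda_i$ at which $\pm u$ is regular at $t_2$ and $|u_{t_2}|\ge e^{-o(T)}$. By Lemma 1, we may take $s=0$ for this purpose.

**A reference point.** For $j\le m$, the hull of window $j$ consists of all $p(A)F_0$ with $\deg p\le j$ and $p(0)=1$. So $\psi_j$ is the minimal residual polynomial. It is an orthogonal polynomial with roots in $[\mu,\ell]$, and its leading coefficient is $\prod_{i<j}(-a_i\beta_i)$.

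Hence, at $\lambda_*=1+\eta$, the solution $u$ is regular at $m$. Since $v_j(\lambda_*)\ge\eta$ for all $j$, it stays regular, and $u_j(\lambda_*)\ge(\eta/4)^j$. Put $M=u_{t_2}(\lambda_*)$.

On the disc $|\lambda-1|\le2\eta$, (14) gives $|u_j(\lambda)|\le C^{t_1}$ for $j\le t_1$. Let $\tilde u(\lambda)$ be the solution of (14) with $\tilde u_j=1$ for $t_1-m\le j\le t_1$.

For either solution, consider the largest of its last $m+1$ ratios to $u_j(\lambda_*)$, in modulus. By (14) and (5), step $t\in[t_1,t_2)$ multiplies this number by at most

$$(1+C\delta\eta^{-m})(1+C\eta T^2/t^2).$$

The product of these factors is at most $e^{Ct_1}$. Therefore, on the disc,

$$|u_{t_2}(\lambda)|,\ |\tilde u_{t_2}(\lambda)|\le\eta^{-Ct_1}M. \tag{16}$$

**Choice of $\lambda_i$.** Divide $[1-\eta,1]$ into $2m+1$ equal intervals, and let $J_0,\dots,J_m$ be every other one. Let $\lambda_i$ maximize $|u_{t_2}|$ on $J_i$. The two-constants theorem (Ransford, 1995, Section 4.3) states that

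$$M\le|u_{t_2}(\lambda_i)|^{\omega}\,(\eta^{-Ct_1}M)^{1-\omega},$$

where $\omega$ is the harmonic measure of $J_i$ at $\lambda_*$ in the slit disc. By scale invariance, $\omega\ge c$. Thus $|u_{t_2}(\lambda_i)|\ge\eta^{Ct_1}M\ge e^{-o(T)}$.

**Regularity at $\lambda_i$.** The solution $\tilde u(\lambda_i)$ is regular from time $t_1$ on. Let $\rho_t=u_t(\lambda_i)/\tilde u_t(\lambda_i)$. By (16), $|\rho_{t_2}|\ge\eta^{Ct_1}$.

Each $\rho_{t+1}$ is a combination of $\rho_{t-m},\dots,\rho_t$ with coefficients $w_{t,j}v_j\tilde u_j/\tilde u_{t+1}$. These sum to one and are at least $-C\delta\eta^{-m}$. By (15), the coefficient of $\rho_t$ is at least $\gamma=c\eta^m$. For $t\ge t_2/2$ we may take $\gamma=c\tau^{2m}$.

After $m$ steps, each of $\rho_t,\dots,\rho_{t+m}$ has weight at least $\gamma^m-C\delta\eta^{-m}$ on $\rho_t$, and all other weights are at least $-C\delta\eta^{-m}$. So the oscillation of the last $m+1$ values shrinks by a factor $1-\gamma^m/2$. At time $t_2$ it is at most

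$$C^{t_1}\exp(-c\,\tau^{2m^2+1}T)\le|\rho_{t_2}|/100,$$

because $t_1\ln(1/\eta)=o(\tau^{2m^2+1}T)$. Since $\tilde u_{j+1}\ge0.48\,\eta\tilde u_j$, the solution $\pm u(\lambda_i)$ is regular at $t_2$. $\square$

### A.3 The First Long Steps

In the rest of the appendix, $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le(\ln\kappa)^CY$. A quantity of modulus at most $\kappa^{-c}$ is *negligible* and is written $\mathrm{negl}$. Note that $1/\eta\lesssim1$ and that $\delta$ is negligible.

We use the instance of Lemma 3. Shift time so that $t_3=0$, and scale so that $G_{-1}=1$. Write $f_t=F_t^{\rm hi}$ and $e_j=\sqrt K\,r_j^{\rm hi}$. Then $e_0$ has entries $\pm1$, and $\beta_j=K+O(1)$ for bounded $j$.

Let $\bar r=r_0^{\rm lo}$, and define the seminorm

$$[x]=\|x^{\rm lo}\|+|\langle\bar r,x^{\rm lo}\rangle|.$$

From $\nu_{-1}\le\frac12$ and $\|r_0-r_{-1}\|\le2$ we get $K\langle\bar r,A\bar r\rangle\le4$. Thus $\|\bar r\|\le2K$ and $\|KA\bar r\|\le\delta$. Consequently, if $[x-r_0],[x'-r_0]\lesssim1$ and $0<\beta\le2K$, then

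$$[\beta Ax]\lesssim1,\qquad \beta\langle x^{\rm lo},Ax'^{\rm lo}\rangle\ge-\mathrm{negl}. \tag{17}$$

**Lemma 4.** *For $0\le j\le m$ we have $[r_j-r_0]\lesssim1$ and $\|e_j\|\lesssim1$. The matrix $(e_0,\dots,e_m)$ has least singular value $\gtrsim1$, and $\langle e_i,He_j\rangle\le\mathrm{negl}$ for $0\le i<j\le m$.*

*Proof.* We first describe the old residuals. By (7),

$$P_{j,-1}\|f_{j+1}\|\le CK^{j+1}\|r_0^{\rm hi}\|\qquad(-m-1\le j\le-1).$$

Let $y$ lie in the hull of window $0$ with $\|y-r_0\|\le1$, and let $\alpha(y)$ be its weight on $F_0$. Applying Theorem 2(b) to $y$ and to $r_0$ gives

$$\sqrt K\,y^{\rm hi}=\frac{\alpha(y)}{a_{-1}}e_0+O(1/K),\qquad |\alpha(y)|\le Ca_{-1}. \tag{18}$$

Every direction $v$ of this hull is orthogonal to $r_0$. It therefore satisfies

$$\|v^{\rm hi}\|\le CK^{-1/2}\|v\|,\qquad [v]\le2\|v\|. \tag{19}$$

For $0\le j\le m$, let $\xi_j$ be the least-norm point in the hull of $F_{j-m},\dots,F_0$. These hulls are nested and $\xi_0=r_0$, so

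$$\|F_0-\xi_j\|^2+\|\xi_j-\xi_0\|^2=\|p_0\|^2\le1.$$

The computation (12) applies to $\xi_j$. It gives $\alpha(\xi_j)>0$ and $\alpha(\xi_j)\nu_{-1}=\nu_{-1}+\|F_0-\xi_j\|^2+O(\delta)$. Since $a_{-1}\nu_{-1}\ge0.49$, the numbers $b_j=\alpha(\xi_j)/a_{-1}$ satisfy

$$b_0=1,\qquad b_j\ge0,\qquad b_j+3\|\xi_j-\xi_0\|^2\ge\tfrac12. \tag{20}$$

We prove the following claims by induction on $j\le m$. They are clear for $j=0$.

- (i) $[r_j-\xi_j]$ is negligible.
- (ii) $e_j=Q_j(H)e_0+\mathrm{negl}$, where $\deg Q_j\le j$, $Q_j(0)=b_j$ and the coefficients of $Q_j$ are $\tilde O(1)$.
- (iii) $(e_0,\dots,e_j)$ has least singular value $\gtrsim1$.

For $0\le i<j$, (17) gives $[F_{i+1}-\xi_j]\lesssim1$. The high part of this vector is $-\sqrt KHe_i+\tilde O(K^{-1/2})$. Subtract its projection on the directions of the hull defining $\xi_j$, and call the result $N_i$. By (19), that projection has norm $\lesssim1$. Hence

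$$N_i=(0,-\sqrt KHe_i)+\tilde O(1),\qquad [N_i]\lesssim1,\qquad \langle\xi_j,N_i\rangle\lesssim1.$$

Now $r_j=\xi_j+\sum_{i<j}\gamma_iN_i$, with the $\gamma_i$ chosen to minimize the norm. By induction, the Gram matrix of the $N_i$ has least eigenvalue $\gtrsim K$. So $\gamma_i\lesssim1/K$, which proves (i). With (18), it also proves (ii), taking

$$Q_j(\lambda)=b_j-\lambda\sum_{i<j}K\gamma_iQ_i(\lambda).$$

For $i<j$, (3) and (i) give

$$\beta_i\langle r_j,Ar_i\rangle=\langle r_j,r_i-r_j\rangle=\langle\xi_j,\xi_i-\xi_j\rangle+\mathrm{negl}.$$

Using (17) and the nesting of the hulls, we conclude that

$$\langle e_i,He_j\rangle\le-\|\xi_i-\xi_j\|^2+\mathrm{negl}. \tag{21}$$

To prove (iii), let $x\in\mathbb R^{j+1}$ be a unit vector and put $\sigma=\|\sum_ix_ie_i\|$. By (21), $w=\sum_i|x_i|e_i$ has norm at most $2\sigma+\mathrm{negl}$.

The polynomial $\sum_i|x_i|Q_i$ is therefore $\lesssim\sigma+\mathrm{negl}$ at $\lambda_0,\dots,\lambda_m$. Its degree is at most $m$, so Lagrange interpolation at $0$ gives

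$$\sum_i|x_i|b_i\lesssim\sigma+\mathrm{negl}.$$

In particular, this bounds $|x_0|$. Pairing $w$ with $He_0$ and using (21) then gives

$$\sum_i|x_i|\,\|\xi_i-\xi_0\|^2\lesssim\sigma+\mathrm{negl}.$$

By (20), these two bounds imply $1\le\sum_i|x_i|\lesssim\sigma+\mathrm{negl}$. Hence $\sigma\gtrsim1$. $\square$

### A.4 Proof of Theorem 3

We keep the notation of Appendix A.3, and extend the schedule beyond the horizon by repeating its last value.

For $0\le t\le m$, let $h_t=r_t^{\rm hi}$. For $t>m$, let $h_t$ be the least-norm point in the hull of $f_{t-m},\dots,f_t$, and let $\Lambda_t=\|f_{t-m}\|/\|h_t\|$. Put $\hat h_t=h_t/\|h_t\|$ and $\varepsilon_t=\|r_t^{\rm hi}-h_t\|/\|h_t\|$. Then

$$f_{t+1}=(I-\beta_tH)h_t+O(\beta_t\varepsilon_t\|h_t\|). \tag{22}$$

Call window $t>m$ *good* if its normalized vectors $f_j/\|f_j\|$ have least singular value $\gtrsim1$, and $\|f_{t-m}\|\lesssim\|f_j\|$ for each of them. A good window has $\Lambda_t\lesssim1$. By Lemma 4, window $m+1$ is good and $\|f_j\|\gtrsim\sqrt K$ for $1\le j\le m+1$.

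In Steps 1–4 we assume that all windows up to the last one mentioned are good, with a common polylogarithmic bound. Step 5 closes the induction.

**Step 1: the sum of the $\varepsilon_t$ is negligible.** We first show by induction that $[r_t-r_0]\lesssim1$ and $\varepsilon_t\lesssim K^{-1/2}$ for $m<t\le2m+1$.

By (17), each member of window $t$ has $[F_j-r_0]\lesssim1$. Also $\|h_t\|\gtrsim\sqrt K$. A point $x$ of the hull has weights $\lesssim\|x^{\rm hi}\|/\|h_t\|$. With $D=\|r_t^{\rm hi}-h_t\|$, we therefore have $[r_t-r_0]\lesssim1+D$. Comparing $r_t$ with the point of the hull whose high part is $h_t$ gives

$$\|\bar r\|^2-2[r_t-r_0]+\|h_t\|^2+D^2\le\|r_t\|^2\le\|\bar r\|^2+\|h_t\|^2+\tilde O(1).$$

Hence $D\lesssim1$, as required.

It follows that every member of window $2m+2$ has $\|F_j^{\rm lo}\|\lesssim K$ and $\|f_j\|\gtrsim K^{3/2}$. So $\|F_j^{\rm lo}\|/\|f_j\|\le K^{-1/4}$.

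Suppose these ratios are at most $\vartheta$ in a good window $t$. Then $\|x^{\rm lo}\|\lesssim\vartheta\|x^{\rm hi}\|$ throughout its hull, so $\varepsilon_t\lesssim\vartheta$. The map $I-\beta_tA$ has norm at most $\beta_t/K$ on the low block, and expands the high block by at least $\beta_t/2$. So the next ratio is $\lesssim\vartheta/K$, and in particular at most $\vartheta/2$. The ratios decay geometrically, which proves the claim.

For $j>m$ and $j-m-1\le i<j$, we have $\langle h_j,f_{i+1}\rangle=\|h_j\|^2$. Thus (22) yields

$$\langle\hat h_i,H\hat h_j\rangle=-\frac{\|h_j\|}{\beta_i\|h_i\|}+\mathrm{negl}. \tag{23}$$

**Step 2: if $\Lambda_j\le\Lambda\lesssim1$ for $m<j\le t$, then window $t+1$ is good with bound $(\Lambda\ln\kappa)^C$.** The exponent $C$ here does not depend on the bound assumed for earlier windows.

For $j\ge m+2$ we have $\|h_{j-1}\|\le\|f_{j-m}\|\le\Lambda\|h_j\|$. For $1\le j\le m+1$, Lemma 4 gives $\|h_{j-1}\|\lesssim\|h_j\|$. With (22) and the monotonicity of $\beta_j$, this proves the required comparison of norms.

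Let $\sigma(i,j)$ be the least singular value of $(\hat h_i,\dots,\hat h_j)$, where $j-i\le m$. Lemma 4 bounds it when $j\le m$. Let $j>m$ and $i<j$, and let the unit vector $x$ attain it. By Lemma 4 and (23),

$$\Big\|\sum_l|x_l|\hat h_l\Big\|\le2\sigma(i,j)+\mathrm{negl}.$$

Pair this sum with $H\hat h_{j-m-1}$. Every term is at most $\mathrm{negl}$, and the last is at most $-|x_j|/(2\Lambda)$. Hence $|x_j|\le C\Lambda(\sigma(i,j)+\mathrm{negl})$.

The other coordinates of $x$ have norm at most $(\sigma(i,j)+|x_j|)/\sigma(i,j-1)$. Therefore

$$\sigma(i,j)\ge c\,\sigma(i,j-1)/\Lambda-\mathrm{negl}.$$

At most $m$ iterations bound $\sigma(t-m,t)$. Equation (22) transfers the bound to window $t+1$.

**Step 3: the conservation law.** Define $y_t$, $R_t$ and $I_t$ by (9). Fix $t\ge m+2$, and put $k=t+m+2$ and $S=H-\beta_t^{-1}I$. By (22),

$$f_{j+1}=-\beta_j\big(Sh_j+O(\chi_t\|h_j\|)\big)\qquad(t-1\le j\le k), \tag{24}$$

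where $\chi_t=\beta_{t-1}^{-1}-\beta_k^{-1}+\sum_{j=t-1}^k\varepsilon_j$. By Step 1 and telescoping, $\sum_t\chi_t$ is negligible. We write $X\approx Y$ for $X=Y(1+\tilde O(\chi_t))$.

Let $n_j=h_j/\|h_j\|^2$, so that $\langle n_j,f_i\rangle=1$ throughout window $j$. Put $\Delta_j=n_j-n_{j-1}$ and $D_j=f_{j+1}-f_j$. Then $\|\Delta_j\|=y_j/\|h_{j-1}\|$ and

$$1-\langle n_j,f_{j+1}\rangle\approx\beta_jR_j\qquad(t\le j\le k). \tag{25}$$

The vector $D_t$ is orthogonal to $h_{t+1},\dots,h_{t+m}$. The vector $\Delta_k$ is orthogonal to $f_{t+2},\dots,f_{t+m+1}$. By (24), $S\Delta_k$ is therefore nearly orthogonal to the same $m$ vectors as $D_t$. Since the dimension is $m+1$, there are scalars $c_t,c_{t+1}$ with

$$S\Delta_k=c_tD_t+\tilde O(\chi_t\|\Delta_k\|),\qquad S\Delta_{k+1}=c_{t+1}D_{t+1}+\tilde O(\chi_t\|\Delta_{k+1}\|). \tag{26}$$

We evaluate $X=\langle n_k,f_{t+1}\rangle-1$ in two ways. First, $X=\langle\Delta_k,f_{t+1}\rangle$. Since $\|D_t\|\lesssim\beta_t\|h_t\|$, equations (24)–(26) give

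$$X\approx c_t\beta_t^2R_t\|h_t\|^2.$$

Second, $X=-\langle n_k,D_{t+1}\rangle$. Since $\|\Delta_{k+1}\|\|h_k\|=y_{k+1}\lesssim1$, the same equations give

$$R_k\approx\beta_k^{-1}\langle\Delta_{k+1},f_{k+1}\rangle\approx-\langle S\Delta_{k+1},h_k\rangle\approx c_{t+1}X\|h_k\|^2.$$

Eliminating $X$, we obtain

$$c_tc_{t+1}\beta_t^2R_t\|h_t\|^2\|h_k\|^2\approx R_k. \tag{27}$$

By (23) and $\|H-I\|\le\eta$, we have $\langle\hat h_{j-1},\hat h_j\rangle\le2\eta$. Thus, for $q>0$,

$$\|h_j-qh_{j-1}\|^2\ge\tfrac12\big(\|h_j\|^2+q^2\|h_{j-1}\|^2\big),\qquad \frac{d\ln\|h_j-qh_{j-1}\|}{d\ln q}\ge-2\eta^2. \tag{28}$$

Let $q_j=\beta_{j-1}/\beta_j\le1$ and $\tilde y_j=\|h_j-q_jh_{j-1}\|/\|h_j\|$. Applying $S^{-1}$ to (26), and using (24) and (28), gives

$$|c_t|\approx\frac{y_k}{\beta_t\tilde y_t\|h_t\|\|h_{k-1}\|},\qquad |c_{t+1}|\approx\frac{y_{k+1}}{\beta_{t+1}\tilde y_{t+1}\|h_{t+1}\|\|h_k\|}.$$

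Substituting in (27) and comparing with (9), we find

$$\frac{I_{t+1}}{I_t}\approx\frac{\tilde y_t\tilde y_{t+1}}{y_ty_{t+1}}\le\Big(\frac{\beta_{t+1}}{\beta_{t-1}}\Big)^{2\eta^2},$$

where the inequality follows from (28). For a constant step and no low block, $\chi_t=0$ and $\tilde y_j=y_j$, so $I_{t+1}=I_t$. In general, multiplying over $t$ gives

$$I_{t+1}\le\kappa^{4\eta^2}(1+\mathrm{negl})\,I_{m+2}\le2I_{m+2}. \tag{29}$$

**Step 4: $\Lambda_{t+m+1}\le C_1I_t$ for $t\ge m+2$, with $C_1$ depending only on $m$.** The $m+2$ vectors $\hat h_t,\dots,\hat h_{t+m+1}$ are dependent. Their Gram matrix in the $H$-inner product is singular and has diagonal entries at least $\frac12$. So some off-diagonal entry has modulus at least $1/(2m+2)$. By (23), $\|h_j\|\ge c\beta_t\|h_i\|$ for some $t\le i<j\le t+m+1$.

By (28), $y_l\ge\frac12$ and $\|h_{l-1}\|\le2y_l\|h_l\|$. Hence

$$Z:=\frac{\beta_t\|h_t\|}{\|h_{t+m+1}\|}\le C\,y_{t+1}\cdots y_{t+m+1}.$$

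Each of these $y_l$ occurs twice in (9). Therefore $I_t\ge cZ\ge c\Lambda_{t+m+1}$.

**Step 5: induction.** Starting from window $m+1$, finitely many applications of Step 2 show that the windows up to $2m+4$ are good. Since $y_j\le1+\Lambda_j$ and $\|h_{t+m+1}\|\le\|f_{t+1}\|$, we get $I_{m+2}\lesssim1$. Fix

$$\Lambda=\max\{\Lambda_{m+1},\dots,\Lambda_{2m+3},\,2C_1I_{m+2}\}\lesssim1.$$

Suppose that $t\ge m+2$ and $\Lambda_j\le\Lambda$ for all $m<j\le t+m+1$. Step 2 shows that all windows up to $t+m+2$ are good, and one more application covers window $t+m+3$. The common bound is $(\Lambda\ln\kappa)^C$, which does not depend on $t$. So (29) holds, and Step 4 gives $\Lambda_{t+m+2}\le C_1I_{t+1}\le\Lambda$.

Thus $\Lambda_t\le\Lambda$ for all $t>m$. By (22),

$$\|f_{t+1}\|\ge\tfrac12\beta_t\|h_t\|\ge\frac K{2\Lambda}\|f_{t-m}\|\ge\sqrt K\,\|f_{t-m}\|.$$

Since $\|f_j\|\ge1$ for $1\le j\le m+1$, undoing the scaling proves Theorem 3. $\square$
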